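# A TRANSPORT METHOD FOR GOLDSTEIN SOLUTIONS OF PSEUDOMONOTONE GENERALIZED VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic method for a solvable generalized variational inequality whose multi-valued mapping is pseudomonotone and bounded on bounded sets. No continuity is assumed, and each evaluation returns one arbitrary element of a value. The method finds a Goldstein-type approximate solution, with radius and residual $\varepsilon$, in $O(\varepsilon^{-3}\log^{15}(1/\varepsilon))$ evaluations. The constant depends on the initial distance, a bound on the mapping and a regularity constant of the feasible set, but not otherwise on the dimension. If pseudomonotonicity is assumed only with respect to the solution set, then in high dimension every deterministic method needs order $\varepsilon^{-4}$ evaluations. Thus the two hypotheses have different complexity exponents. We do not prove that the exponent 3 is optimal.

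**Key words:** *generalized variational inequality, pseudomonotone mapping, multi-valued mapping, Goldstein solution, oracle complexity*

**Mathematics Subject Classification:** *47H04, 49J40, 65K15, 90C60*

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ assign a nonempty set $F(x)\subset\mathbb R^n$ to each $x\in C$. The generalized variational inequality asks for $x^*\in C$ and $\xi\in F(x^*)$ with

$$\langle \xi,y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

We write $S$ for the set of such $x^*$, $\Pi_C$ for the projection onto $C$, $N_C$ for the normal cone, and $B(x,r)$ for a closed ball. The mapping $F$ is *pseudomonotone* [9] if

$$\langle \xi,y-x\rangle\ge0\ \Longrightarrow\ \langle \zeta,y-x\rangle\ge0\qquad(x,y\in C,\ \xi\in F(x),\ \zeta\in F(y)).\tag{1.2}$$

This implies pseudomonotonicity with respect to the solution set:

$$\langle \zeta,y-x^*\rangle\ge0\qquad(x^*\in S,\ y\in C,\ \zeta\in F(y)).\tag{1.3}$$

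Fang and He [7] prove convergence of an extragradient method under (1.3). One of their aims is to allow an arbitrary element of $F$ at the current iterate. Their linesearch, however, projects onto the values of $F$ and needs $F$ to be continuous, which excludes the subdifferential of a nonsmooth convex function. Konnov's combined relaxation methods [10] converge for upper semicontinuous mappings; see [2] for another projection method. Dang and Lan [4] give dimension-free bounds for single-valued Lipschitz or Hölder mappings. Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are known for single-valued Lipschitz mappings [1], and for multi-valued mappings whose resolvent is available [14].

All these arguments use only (1.3), or the existence of one point $x^*$ with that property. We show that the full condition (1.2) allows a faster method.

For discontinuous $F$, the usual residual may be bounded away from zero off $S$. We therefore use Goldstein's notion of accuracy [8], which is standard in nonsmooth optimization [15]. Put

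$$F_\delta(x)=\operatorname{conv}F(C\cap B(x,\delta)),\qquad N_\delta(x)=\operatorname{conv}N_C(C\cap B(x,\delta)).$$

A point $x\in C$ is a *$(\delta,\varepsilon)$-solution* if $\operatorname{dist}(0,F_\delta(x)+N_\delta(x))\le\varepsilon$.

Throughout, $0<\delta\le D$, $0<\varepsilon\le G$, $0<\chi\le1$, and the following assumptions hold.

- **(A1)** $x_0\in C$, and $S$ meets $B(x_0,D)$.
- **(A2)** $\|\xi\|\le G$ whenever $\xi\in F(y)$ and $y\in C\cap B(x_0,4D)$.
- **(A3)** For each $x\in C\cap B(x_0,3D)$ there is a unit vector $e$ such that $\langle\nu,e\rangle\ge\chi\|\nu\|$ whenever $\nu\in N_C(y)$ and $y\in C\cap B(x,\delta)$.

For $C=\mathbb R^n$ we take $\chi=1$. If $B(a,\varrho)\subset C$ and $\delta\le\varrho/2$, the normals in (A3) satisfy

$$\langle\nu,x-a\rangle\ge(\varrho-\delta)\|\nu\|\ge\varrho\|\nu\|/2.\tag{1.4}$$

So (A3) holds with one $\chi$ for all small $\delta$. A set with empty interior is treated in its affine hull, after projecting the values of $F$. For sets such as a simplex, $\chi$ depends on $n$; see, however, Remark 3.4.

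Put

$$R=D/\delta,\qquad Q=G/(\chi\varepsilon).$$

Our main result, Theorem 3.2, is that under (1.2) and (A1)–(A3) a $(\delta,\varepsilon)$-solution can be found with

$$O\big((R^2Q+RQ^2)\log^{15}(4Q)\big)$$

evaluations. Under (1.3) alone, the deterministic complexity for $C=\mathbb R^n$ and large $n$ is of order exactly $R^2Q^2$ (Theorem 4.1). The gain is a factor $\min\{R,Q\}$, up to logarithms.

The method differs from those above in two ways. First, it stores many separating hyperplanes and moves the base point of each one inside that hyperplane. By (1.2), any turning of the normal then improves a quantity that we track; see (2.3). Secondly, a logarithmic barrier draws the base points together without losing this improvement.

Section 2 states the algorithm and analyses its three procedures. Section 3 proves the complexity bound and a convergence theorem. Section 4 determines the complexity under (1.3).

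## 2 Algorithms

In Sections 2 and 3 we assume (1.2). Extend $F$ to $\mathbb R^n$ by $F(y)=\{y-\Pi_C(y)\}$ for $y\notin C$.

A *call* at $y$ returns an arbitrary $\xi\in F(y)$. If $\xi=0$, then $y\in S$ and all computation stops. Otherwise the call produces the *atom* $(y,g)$, where $g=\xi/\|\xi\|$. Below we assume that zero is never returned.

**Lemma 2.1.**

1. *If $(y,g)$ and $(y',g')$ are atoms and $\langle g,y'-y\rangle\ge0$, then $\langle g',y'-y\rangle\ge0$.*
2. *Every atom satisfies $\langle g,y-x^*\rangle\ge0$ for all $x^*\in S$.*
3. *For any finite family of atoms $(y_j,g_j)$ there is $u\in\operatorname{conv}\{y_j\}$ with $\langle g_j,y_j-u\rangle\ge0$ for all $j$.*

*Proof.* For $x\in C$ and $y\notin C$ we have $\langle y-\Pi_C(y),y-x\rangle>0$. With (1.3), this gives part 2. It also shows that the extension satisfies (1.2) when exactly one point lies in $C$. When neither does, use the monotonicity of $I-\Pi_C$. This proves part 1.

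Part 3 is a known argument; see [5]. Let $x$ be a convex combination of the $y_j$ with $j\in J$, and take $\xi\in F(x)$. Some $j\in J$ has $\langle\xi,y_j-x\rangle\ge0$, so $\langle g_j,y_j-x\rangle\ge0$. Thus, for every $J$, the closed halfspaces $\{x:\langle g_j,y_j-x\rangle\ge0\}$ with $j\in J$ cover $\operatorname{conv}\{y_j:j\in J\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma, all the halfspaces have a common point in $\operatorname{conv}\{y_j\}$. □

Fix the parameters

$$\varepsilon_0=\frac1{4Q},\quad \Lambda=\Big\lceil1000\ln\frac1{\varepsilon_0}\Big\rceil,\quad \rho=\frac{\varepsilon_0}2,\quad \tau=\frac{\rho}{\Lambda^2},\quad N=\Big\lceil\frac{100}{\tau^2}\Big\rceil,$$

$$L=\max\big\{\delta,\ \Lambda^{-4}\min\{D,\delta/\varepsilon_0\}\big\},\qquad \theta=\frac{\delta}{\Lambda^4L}.$$

Then $\Lambda\ge1386$ and $\delta\le L\le D$. If $L>\delta$, then $\rho\le\theta\le\Lambda^{-4}$.

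A *cloud* is a list of $N$ atoms $(y_j,g_j)$, possibly with repetitions, together with a *center* $z$. Its *radius* is $\max_j\|y_j-z\|$. For the current cloud define

$$p=\frac1N\sum_jg_j,\qquad d_j(x)=\langle g_j,y_j-x\rangle,\qquad d(x)=\frac1N\sum_jd_j(x),$$

$$\Psi(o,\ell)=\max_{x\in B(o,\ell)}d(x)=d(o)+\ell\|p\|.$$

The aim is a cloud of radius at most $\delta$ with $\|p\|\le\varepsilon_0$.

**Procedure 2.2 (Probe$(c,r,t)$).** Put $\eta=r^2/(16Nt)$ and $x_1=c$. For $k=1,\dots,N$, obtain a unit vector $g_k$ and put $x_{k+1}=x_k-\eta g_k$. As soon as $\|x_{k+1}-c\|>r$, *exit* with $c^+=(c+x_{k+1})/2$.

The rule for obtaining $g_k$ is specified each time Probe is used. The next procedure is the core of the method.

**Procedure 2.3 (Transport$(o,\ell)$).** The input is a cloud. Translate and rescale so that $B(o,\ell)$ becomes the unit ball $\mathbb B$. Put

$$\kappa=\frac{\tau}{8\Lambda N},\qquad K=\Big\lceil\frac{10\Lambda N}{\theta}\Big\rceil,\qquad\gamma=1-2^{-1/K}.$$

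Let $r$ be the radius of the cloud plus $\theta$, and let $a_1=\dots=a_N=0$. In terms of the current data, define

$$e_j(x)=(1-a_j)y_j+a_jx-z,\qquad s_j=r-\max_{x\in\mathbb B}\|e_j(x)\|=r-\|e_j(0)\|-a_j,$$

$$b_j(x)=-\ln\big(r^2-\|e_j(x)\|^2\big),\qquad P(x)=d(x)-\frac\tau2\|x\|^2+\kappa\sum_jb_j(x).$$

*Step 1 (raise).* If $\sum_j1/s_j>N/\theta$, increase $r$ until equality holds.

*Step 2.* Let $\bar x$ maximize $P$ on $\mathbb B$. If $d(\bar x)\le\tau$, stop: the procedure *stalls*. Otherwise, if Step 5 has been done $K$ times, stop: the procedure *completes*.

*Step 3 (copy).* If $d_i(\bar x)-d_j(\bar x)>\tau/2$ for some $i,j$, replace $(y_i,g_i,a_i)$ by a copy of $(y_j,g_j,a_j)$ and go to Step 1.

*Step 4 (move).* If $a_j\ge s_j/(2\Lambda)$ for some $j$, make a call at

$$y'=y_j+a_j\big(\bar x-y_j+d_j(\bar x)g_j\big).$$

Replace the $j$th atom by the new one, put $a_j=0$, and go to Step 1.

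*Step 5 (advance).* Replace each $a_j$ by $(1-\gamma)a_j+\gamma$, replace $z$ by $(1-\gamma)z+\gamma\bar x$, and replace $r$ by $(1-\gamma)r$. Go to Step 1.

**Procedure 2.4 (Quarter$(\sigma)$).** The input is a cloud with center $z$. Put $t=32\tau\sigma$ and $c=z$.

*Step 1.* Run Probe$(c,\sigma/4,t)$ with the following rule. At $x_k$, choose an atom of the input cloud with $d_j(x_k)\le t$. Make a call at $(3y_j+x_k+tg_j)/4$, and use the unit vector of the new atom.

*Step 2.* If Probe exits, put $c=c^+$ and go to Step 1. Otherwise return the $N$ atoms of this last run, with center $(3z+c)/4$.

The main algorithm keeps a point $c$ whose distance to each solution never increases. It uses the following *cut test*: if $d(c)<-L\|p\|/2$, replace $c$ by $c-Lp/(2\|p\|)$ and go to Step 1 of the algorithm; otherwise continue.

**Algorithm 2.5.** Put $c=x_0$.

*Step 1.* Run Probe$(c,L/10,\tau L/10)$, obtaining $g_k$ by a call at $x_k$. If it exits, put $c=c^+$ and repeat Step 1. Otherwise its $N$ atoms form the cloud. Put $z=c$ and $\sigma=L/10$.

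*Step 2.* If $\sigma\le\delta$, apply the cut test, and then stop with output $\Pi_C(z)$.

*Step 3.* Run Transport$(c,L)$. If it completes, go to Step 5. If it stalls, apply the cut test, and then put $\ell=L$ and $\bar\sigma=1.04\sigma$.

*Step 4.* If $\ell<8\bar\sigma$, run Quarter$(\bar\sigma)$ and go to Step 5. Otherwise run Transport$(z,\ell)$, with the ball fixed at the present center $z$. If it completes, go to Step 5. If it stalls, halve $\ell$ and repeat Step 4.

*Step 5.* Replace $\sigma$ by $0.9\sigma$ and go to Step 2.

**Remark 2.6.** In Transport, $a_j$ is the fraction of a step that atom $j$ has yet to take, and $e_j(x)$ is its offset from the center if it takes that step toward $x$. Moves are harmless only while $d(\bar x)>\tau$. When this fails, $\Psi$ is so small that Step 4 of Algorithm 2.5 can continue on a smaller ball.

**Remark 2.7.** Several ingredients are borrowed. The quantity $\Psi$ is the residual of an accuracy certificate [11] with equal weights. Probe plays the role of Konnov's inner procedure [10], and its midpoint step is that of the lookahead method [16]. Updating a stored average one entry at a time is familiar from [13]. Step lengths proportional to a slack go back to Dikin [6].

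We now analyse the three procedures.

**Lemma 2.8.** *Run Probe$(c,r,t)$ with $t\ge\tau r$.*

1. *If it exits, and $u$ satisfies $\langle g_k,x_k-u\rangle\ge-t$ at every step, then $\|c^+-u\|^2\le\|c-u\|^2-r^2/8$.*
2. *If it does not exit, then $\|\frac1N\sum_kg_k\|\le16t/r$ and $\frac1N\sum_k\langle g_k,x_k-c\rangle\le t$.*

*Proof.* Since $N\tau^2\ge100$, we have $\eta\le t$. For every $u$,

$$\|x_{k+1}-u\|^2=\|c-u\|^2-2\eta\sum_{i\le k}\langle g_i,x_i-u\rangle+k\eta^2.\tag{2.1}$$

In case 1, the right side is at most $\|c-u\|^2+3N\eta t\le\|c-u\|^2+r^2/4$. Hence

$$\|c^+-u\|^2=\tfrac12\|c-u\|^2+\tfrac12\|x_{k+1}-u\|^2-\tfrac14\|x_{k+1}-c\|^2\le\|c-u\|^2-r^2/8.$$

In case 2, the first bound follows from $\eta\|\sum_kg_k\|\le r$. The second follows from (2.1) with $u=c$ and $k=N$. □

**Lemma 2.9.** *Let $\rho\le\theta\le\Lambda^{-4}$. Suppose the input of Transport$(o,\ell)$ has center $z_0$ and radius $\sigma_0$, with*

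$$\|z_0-o\|\le\Lambda\ell/4,\qquad\sigma_0\le\ell/4,\qquad\Psi_0:=\Psi(o,\ell)\le\rho\ell.$$

*Then the procedure stops after at most $5\Lambda N/\theta$ calls, and its output has the following properties.*

1. *The center is $\lambda z_0+(1-\lambda)x$ for some $\lambda\in[\frac12,1]$ and $x\in B(o,\ell)$. The radius is at most $\sigma_0+18\Lambda^3\theta\ell$.*
2. *If it completes, the radius is at most $\sigma_0/2+18\Lambda^3\theta\ell$, and $\Psi(o,\ell)\le\Psi_0+\tau\ell$.*
3. *If it stalls, then $\Psi(o,\ell)\le2\tau\ell$.*

*Proof.* We work in the rescaled variables, so $o=0$ and $\ell=1$. Let $\Phi=\max_{\mathbb B}P$. Let $n_c$ and $n_m$ count the copies and moves made so far, and let $h$ be the total increase of $r$ in Step 1. We prove by induction that at each visit to Step 2:

- (a) $s_j>0$, $\ 0\le a_j\le s_j/\Lambda$, $\ \sum_j1/s_j\le N/\theta$ and $r\le1$;
- (b) $\Phi+\dfrac{\tau}{8N}\,n_c+\dfrac{\kappa N}{2\theta}\,h\le\Psi_0+\dfrac\tau2$.

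*Consequences of (a).* We have $s_j\ge\theta/N$. Since $N/\theta\le808\Lambda^4\varepsilon_0^{-3}$, it follows that

$$0\le b_j\le2\ln(N/\theta)\le\Lambda\quad\text{on }\mathbb B.$$

The function $e\mapsto-\ln(r^2-\|e\|^2)$ has gradient of norm at most $(r-\|e\|)^{-1}$ and Hessian of norm at most $2(r-\|e\|)^{-2}$. Therefore $b_j$ is $\Lambda^{-1}$-Lipschitz on $\mathbb B$, and its Hessian has norm at most $2\Lambda^{-2}$. So $P$ is $\tau/2$-strongly concave, and $P(x)\le\Phi-\tau\|x-\bar x\|^2/4$ on $\mathbb B$. Consequently, for any function $P'$,

$$P'(x)\le P(x)+\alpha+\beta\|x-\bar x\|\ \text{ on }\mathbb B\quad\Longrightarrow\quad\max_{\mathbb B}P'\le\Phi+\alpha+\beta^2/\tau.\tag{2.2}$$

At the first visit $s_j\ge\theta$, so (a) holds. Also $\Phi\le\Psi_0+\kappa N\Lambda=\Psi_0+\tau/8$, which gives (b).

Now consider a visit at which (a) and (b) hold and the procedure does not stop. Then $\Phi\ge d(\bar x)-\tau/2>0$. Since $\rho=\Lambda^2\tau$, (b) gives

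$$h\le17\Lambda^3\theta,\qquad n_c\le(8\Lambda^2+4)N,\qquad d(\bar x)\le\rho+\tau.$$

A single raise increases $r$ by at most $\theta$. Hence, up to and including the next visit, $r\le\sigma_0+18\Lambda^3\theta<1$ and $n_c\le9\Lambda^2N$.

We examine the effect of each operation on $\Phi$ and on $A=\sum_ja_j/s_j$. Primes denote new values.

*Copy.* The function $d$ changes by at most $-\tau/(2N)+2\|x-\bar x\|/N$. The barrier term increases by at most $\kappa\Lambda=\tau/(8N)$. By (2.2), $\Phi$ changes by at most

$$-\frac{\tau}{2N}+\frac{\tau}{8N}+\frac4{N^2\tau}\le-\frac\tau{4N}.$$

The sum $A$ increases by at most $1/\Lambda$.

*Move.* Write $q=d_j(\bar x)$. Since Step 3 did not apply, $|q-d(\bar x)|\le\tau/2$, so $\tau/2\le q\le2\rho$. The vector $w=\bar x-y_j+qg_j$ is orthogonal to $g_j$, and $y'-y_j=a_jw$ with $0<a_j<1$. By Lemma 2.1(1), $\langle g',w\rangle\ge0$. Since $y'-\bar x=-(1-a_j)w+qg_j$, we obtain

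$$\langle g',y'-\bar x\rangle\le q\langle g',g_j\rangle=q-\frac q2\|g'-g_j\|^2.\tag{2.3}$$

Put $\Delta=\|g'-g_j\|$. By (2.3), $d$ changes by at most $-\tau\Delta^2/(4N)+\Delta\|x-\bar x\|/N$.

The new $e_j$ is the constant $e_j(\bar x)+a_jqg_j$. Hence $s_j'\ge s_j/2$, and

$$b_j'\le b_j(\bar x)+\frac{2a_jq}{s_j}\le b_j(x)+\frac{\|x-\bar x\|+4\rho}{\Lambda}\qquad(x\in\mathbb B).$$

By (2.2), $\Phi$ increases by at most

$$-\frac{\tau\Delta^2}{4N}+\frac{2\Delta^2}{N^2\tau}+\frac{2\kappa^2}{\Lambda^2\tau}+\frac{4\kappa\rho}\Lambda\le\frac{5\kappa\rho}{\Lambda}.$$

Here the first term absorbs the second because $N\tau^2\ge100$. The sum $A$ decreases by at least $1/(2\Lambda)$.

*Advance.* We have $K\gamma\le1$, so $\gamma\le\theta/(10\Lambda N)\le s_j/(10\Lambda)$. Direct substitution gives

$$e_j'(x)=(1-\gamma)e_j(x)+\gamma(x-\bar x).$$

Thus $s_j'\ge s_j-3\gamma\ge0.9s_j$. Since Step 4 did not apply, $a_j'\le a_j+\gamma\le0.6s_j/\Lambda\le s_j'/\Lambda$. Moreover,

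$$\frac{a_j'}{s_j'}-\frac{a_j}{s_j}\le\frac{\gamma+3\gamma/\Lambda}{s_j'}\le\frac{2\gamma}{s_j},$$

so $A$ increases by at most $2\gamma N/\theta$. In terms of the old $r$,

$$b_j'(x)=-2\ln(1-\gamma)-\ln\Big(r^2-\big\|e_j(x)+\tfrac{\gamma}{1-\gamma}(x-\bar x)\big\|^2\Big)\le b_j(x)+4\gamma+\frac{4\gamma}{s_j}\|x-\bar x\|.$$

By (2.2) and $N\theta\ge1$, $\Phi$ increases by at most $4\kappa N\gamma+(4\kappa N\gamma/\theta)^2/\tau\le5\kappa N\gamma$.

*Raise.* For $x\in\mathbb B$ we have $r-\|e_j(x)\|\le s_j+2a_j\le2s_j$. So $\partial b_j(x)/\partial r\le-1/(2s_j)$. While $r$ is being raised, $\sum_j1/s_j\ge N/\theta$. Hence $\Phi$ falls by at least $\kappa N/(2\theta)$ per unit increase of $r$. No ratio $a_j/s_j$ increases.

*Summation.* These estimates show that (a) holds at the next visit. The sum $A$ starts at zero and stays nonnegative, and there are at most $K$ advances. Therefore

$$n_m\le4\Lambda N/\theta+2n_c.\tag{2.4}$$

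Adding all changes of $\Phi$ since the start gives

$$\Phi\le\Psi_0+\frac\tau8-\frac{\tau}{4N}n_c-\frac{\kappa N}{2\theta}h+5\kappa N+\frac{5\kappa\rho}{\Lambda}n_m.$$

By (2.4) and $\rho\le\theta$, the last term is at most $20\kappa N+\tau n_c/(8N)$. Since $25\kappa N\le\tau/4$, (b) follows. This completes the induction.

*Conclusion.* The numbers of advances, copies and moves are bounded, so the procedure stops. It makes $n_m\le4\Lambda N/\theta+18\Lambda^2N\le5\Lambda N/\theta$ calls.

The form of the center follows from Step 5 and $(1-\gamma)^K=1/2$. In particular $\|z\|\le\Lambda/4$. Since $(1-a_j)\|y_j\|\le\|z\|+r$, we get $\|y_j\|\le\Lambda$, and so

$$\|y_j-z\|\le\|e_j(0)\|+a_j\|y_j\|\le\|e_j(0)\|+s_j\le r.$$

Always $r\le\sigma_0+\theta+h$, and after $K$ advances $r\le(\sigma_0+\theta)/2+h$. As $h\le17\Lambda^3\theta+\theta$, both radius bounds follow.

Since $b_j\ge0$, (b) gives $\Psi(0,1)\le\Phi+\tau/2\le\Psi_0+\tau$. If the procedure stalls, then $\Phi\le d(\bar x)+\kappa N\Lambda\le9\tau/8$, so $\Psi(0,1)\le2\tau$. □

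**Lemma 2.10.** *Suppose the input of Quarter$(\sigma)$ has center $z$, radius at most $\sigma$, and $\Psi(z,4\sigma)\le32\tau\sigma$. Then the procedure is well defined and makes at most $415N$ calls. Its output, with center $z'$, has radius at most $5\sigma/6$ and satisfies*

$$\|z'-z\|\le\sigma,\qquad\|p\|\le2048\tau,\qquad d(z')\le5600\tau\sigma.$$

*Proof.* Let $x\in B(z,4\sigma)$. The input cloud has $d(x)\le t$, so some $j$ has $d_j(x)\le t$. Let $(y',g')$ be the atom obtained at $y'=(3y_j+x+tg_j)/4$. Then $\|y'-z\|\le1.8\sigma$.

We have $\langle g_j,y'-y_j\rangle=(t-d_j(x))/4\ge0$, so $\langle g',y'-y_j\rangle\ge0$. Since $y'-x=-3(y'-y_j)+tg_j$, it follows that

$$\langle g',y'-x\rangle\le t.\tag{2.5}$$

Suppose that $k\ge1$ runs of Probe have exited, and that the rule has been applied only in $B(z,4\sigma)$. Apply Lemma 2.1(3) to all atoms produced by these runs. It gives $u\in B(z,1.8\sigma)$, and (2.5) shows that $\langle g',x-u\rangle\ge-t$ at each of their steps. By Lemma 2.8(1),

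$$\|c-u\|^2\le\|z-u\|^2-k\sigma^2/128.$$

Hence $k\le414$ and $\|c-z\|\le3.6\sigma$. The next run therefore also applies the rule only in $B(z,4\sigma)$. By induction, the procedure is well defined and stops within 415 runs.

Each output atom satisfies $\|y'-z'\|\le(3\sigma+\sigma/4+t)/4\le5\sigma/6$. Also $\|z'-z\|\le0.9\sigma$ and $\|z'-c\|\le2.7\sigma$. By Lemma 2.8(2) and (2.5), the output has $\|p\|\le2048\tau$ and $d(c)\le2t$. Thus $d(z')\le2t+2.7\sigma\|p\|\le5600\tau\sigma$. □

## 3 Main Results

We first record what the cut test does. Let $x^*\in S$. By Lemma 2.1(2), $0\le d(x^*)=d(c)+\langle p,c-x^*\rangle$. If the test changes $c$, then $\langle p,c-x^*\rangle>L\|p\|/2$. In particular $p\ne0$, and $\|c-x^*\|^2$ falls by at least $L^2/4$. If the test does not change $c$, then

$$L\|p\|\le2\Psi(c,L).\tag{3.1}$$

A *round* of Algorithm 2.5 begins at each visit to Step 1. A *stage* is the work between two visits to Step 2 in one round.

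**Lemma 3.1.** *Every use of Transport or Quarter in Algorithm 2.5 satisfies the hypotheses of Lemma 2.9 or Lemma 2.10, respectively. After $i$ stages of a round, $i\le\Lambda/100$, the radius is at most $\sigma=0.9^iL/10$, and*

$$\|z-c\|\le(i+1)L,\qquad\Psi(c,L)\le(\Lambda^2/2+i)\tau L\le\rho L.\tag{3.2}$$

*Proof.* For $i=0$, Lemma 2.8(2) gives $\Psi(c,L)\le17\tau L$, and the other claims are clear.

Suppose the claims hold after $i$ stages and that $\sigma>\delta$. Then $L>\delta$, so $\rho\le\theta\le\Lambda^{-4}$ and $L/\delta\le1/(\Lambda^4\varepsilon_0)$. From $0.9^iL/10>\delta$ we get

$$i+1\le10\ln(1/\varepsilon_0)\le\Lambda/100.$$

A run of Transport on a ball of radius $\ell$ increases the radius of the cloud by at most $18\Lambda^3\theta\ell=18\delta\ell/(\Lambda L)$. The ball radii in one stage sum to at most $3L$, and $54\delta/\Lambda\le0.04\sigma$. So the radius of the cloud stays at most $\bar\sigma=1.04\sigma\le L/8$ throughout the stage. The stage ends with a completed Transport or with Quarter, and in either case the radius is then at most $0.9\sigma$.

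By (3.2), Lemma 2.9 applies in Step 3, and the bound $\|z-c\|\le(i+1)L$ is preserved. If Transport completes there, Lemma 2.9(2) gives (3.2) for $i+1$.

Suppose it stalls and the cut test leaves $c$ unchanged. Then $\Psi(c,L)\le2\tau L$, and $\|p\|\le4\tau$ by (3.1). Hence

$$\Psi(z,L)\le(2+4(i+1))\tau L\le\Lambda\tau L/4.$$

If Transport$(z,\ell)$ stalls in Step 4, the new center $z'$ satisfies $\|z'-z\|\le\ell/2$. Thus $B(z',\ell/2)\subset B(z,\ell)$, and

$$\Psi(z',\ell/2)\le4\tau\cdot\ell/2.\tag{3.3}$$

So every Transport in Step 4 starts with $\Psi(z,\ell)\le\Lambda\tau\ell/4$ and $\ell\ge8\bar\sigma$, and Lemma 2.9 applies. We claim that Step 4 ends with a center $z'$ and a cloud satisfying

$$\|p\|\le2\Lambda\tau,\qquad d(z')\le\Lambda\tau L.\tag{3.4}$$

Suppose first that Transport$(z,\ell)$ completes. Then $d(z')\le\Psi(z,\ell)\le\Lambda\tau\ell/2$. Lemma 2.1(3) gives a point $u$ with $d(u)\ge0$ and $\|u-z\|\le\ell/2+\bar\sigma\le3\ell/4$. Hence

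$$\ell\|p\|/4\le\Psi(u,\ell/4)\le\Psi(z,\ell),$$

which proves (3.4).

Suppose instead that Quarter is used. Since $L\ge8\bar\sigma$, this follows a stall in Step 4, and $4\bar\sigma\le\ell<8\bar\sigma$. By (3.3), the input has $\Psi(z,4\bar\sigma)\le4\tau\ell\le32\tau\bar\sigma$. Lemma 2.10 then gives (3.4), because $\bar\sigma\le L/8$ and $\Lambda\ge1386$.

In Step 4, each Transport moves the center by at most $\ell/2$, and Quarter moves it by at most $\bar\sigma\le\ell/2$. The total is at most $L$, so $\|z'-c\|\le(i+2)L$. By (3.4),

$$\Psi(c,L)\le d(z')+(i+3)L\|p\|\le(2i+7)\Lambda\tau L\le\Lambda^2\tau L/2.$$

This proves (3.2) for $i+1$. □

**Theorem 3.2.** *Let $F$ be pseudomonotone on $C$ with nonempty values, and assume (A1)–(A3). Whatever elements the calls return, Algorithm 2.5 finds a $(\delta,\varepsilon)$-solution of (1.1) after*

$$O\big((R^2Q+RQ^2)\log^{15}(4Q)\big)$$

*calls. The implied constant is absolute.*

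*Proof.* Take $x^*\in S\cap B(x_0,D)$. Every round except the last ends with an exit of Probe in Step 1, or with a change of $c$ in the cut test. In the first case $\|c-x^*\|^2$ falls by at least $L^2/800$, by Lemmas 2.1(2) and 2.8(1). In the second case it falls by at least $L^2/4$. Hence there are at most $801D^2/L^2$ rounds.

A round has at most $\Lambda$ stages. A stage uses Quarter at most once, and Transport at most $2+\log_2(L/\delta)\le\Lambda$ times. Each Transport makes at most $5\Lambda N/\theta=5\Lambda^5NL/\delta$ calls. So a round makes $O(\Lambda^7NL/\delta)$ calls, and the total is $O(\Lambda^7ND^2/(\delta L))$. The stated bound follows from

$$N=O(\Lambda^4\varepsilon_0^{-2}),\qquad 1/L\le\Lambda^4(1/D+\varepsilon_0/\delta).$$

It remains to check the output $x=\Pi_C(z)$. The final cloud has radius at most $\delta$. By (3.1) and (3.2), $\|p\|\le2\rho=\varepsilon_0$.

If $L=\delta$, then $z=c$; otherwise $\|z-c\|\le\Lambda L\le D$. Since $\|c-x_0\|\le2D$, we have $x\in B(x_0,3D)$. All the points $\Pi_C(y_j)$ lie in $C\cap B(x,\delta)$.

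Let $W$ be the fraction of indices $j$ with $y_j\in C$. For the other indices, $g_j\in N_C(\Pi_C(y_j))$. Taking the inner product of $p$ with the vector $e$ of (A3) gives

$$\chi(1-W)-W\le\varepsilon_0\le\chi/2,$$

so $W\ge\chi/4$. For $y_j\in C$ write $g_j=\xi_j/\|\xi_j\|$ with $\xi_j\in F(y_j)$, and put

$$Z=\frac1N\sum_{y_j\in C}\frac1{\|\xi_j\|}\ge\frac{\chi}{4G}.$$

Then $p/Z\in F_\delta(x)+N_\delta(x)$ and $\|p/Z\|\le4G\varepsilon_0/\chi=\varepsilon$. □

Repeating the algorithm gives a convergent sequence, without the lower semicontinuity required in [7].

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $F$ also be upper semicontinuous on $C$ with compact convex values. For $k=0,1,\dots$, run Algorithm 2.5 with accuracies $\delta_k=2^{-k}\delta$ and $\varepsilon_k=2^{-k}\varepsilon$, starting each later run from the final point $c$ of the preceding run. Then either a call returns zero, or the outputs $x^k$ converge to a point of $S$.*

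*Proof.* Let $c^k$ and $z^k$ be the final values of $c$ and $z$ in run $k$. For each $x^*\in S$, the distance $\|c^k-x^*\|$ is nonincreasing. So the proof of Theorem 3.2 applies to every run.

We have $\|z^k-c^k\|\le\Lambda_kL_k\le\max\{\Lambda_k\delta_k,\Lambda_k^{-3}D\}\to0$. Some final atom lies in $C$, so $\|x^k-z^k\|\le\delta_k$. It therefore suffices to show that a cluster point $\hat x$ of the bounded sequence $(x^k)$ lies in $S$.

Choose $\xi^k\in F_{\delta_k}(x^k)$ and $\nu^k\in N_{\delta_k}(x^k)$ with $\xi^k+\nu^k\to0$. Along a subsequence, $x^k\to\hat x$ and $\xi^k\to\xi$. Since $F$ is upper semicontinuous and $F(\hat x)$ is compact and convex, $\xi\in F(\hat x)$.

Each $\nu^k$ is a sum of normals at points within $\delta_k$ of $x^k$. By (A3), their norms sum to at most $\|\nu^k\|/\chi$. Hence $\langle\nu^k,y-x^k\rangle\le\delta_k\|\nu^k\|/\chi$ for all $y\in C$. Passing to the limit gives $\langle\xi,y-\hat x\rangle\ge0$. □

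**Remark 3.4.** The dependence on $\chi$ disappears if $F$ may be evaluated slightly outside $C$. Let $C$ be compact, and put $C'=C+B(0,2\delta)$. Suppose that $F$ is given on $C'$ and is there pseudomonotone, upper semicontinuous and bounded by $G$, with nonempty compact convex values. The problem on $C'$ is solvable by Kakutani's theorem. By (1.4) with $a=\Pi_C(x)$, the set $C'$ satisfies (A3) with $\chi=1/2$.

Apply Theorem 3.2 to $C'$ with $D=\operatorname{diam}C+2\delta$, and let $x$ be the projection of the output onto $C$. A normal to $C'$ at $y$ is a normal to $C$ at $\Pi_C(y)$. Therefore

$$\operatorname{dist}\big(0,\ \operatorname{conv}F(C'\cap B(x,3\delta))+N_\delta(x)\big)\le\varepsilon.$$

## 4 Complexity under Condition (1.3)

We now show that Theorem 3.2 fails if (1.2) is weakened to (1.3). The lower bound uses the resisting oracle argument of [12] and a chain of the kind used in [3].

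**Theorem 4.1.**

1. *Under (1.3) and (A1)–(A3), a $(\delta,\varepsilon)$-solution can be found with $O(R^2Q^2)$ calls.*
2. *Let $C=\mathbb R^n$, $\chi=1$, $R\ge32$, $Q\ge4$ and $n\ge R^2Q^2$. For every deterministic method there is an upper semicontinuous mapping with nonempty compact convex values, satisfying (1.3), (A1) and (A2), on which the method needs more than $2^{-16}R^2Q^2$ calls to output a $(\delta,\varepsilon)$-solution, for some choice of the returned elements.*

*Proof.* For part 1, take $\tau=\varepsilon_0/16$ and $N=\lceil100/\tau^2\rceil$. Repeat Probe$(c,\delta,\tau\delta)$ as in Step 1 of Algorithm 2.5. Lemmas 2.1(2) and 2.8 remain valid under (1.3). After at most $8R^2$ exits we obtain a cloud of radius at most $\delta$ with $\|p\|\le\varepsilon_0$. Conclude as in the proof of Theorem 3.2.

For part 2, we may assume $G=1$ and $x_0=0$. Put

$$M=\lfloor R^2/256\rfloor,\qquad m=\lfloor Q^2/16\rfloor,\qquad a=16\delta/\sqrt m.$$

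Let $v_{bi}$, for $1\le b\le M$ and $1\le i\le m$, be orthonormal vectors to be chosen later. The vectors with a fixed $b$ form *block* $b$. Put $x^*=a\sum_{b,i}v_{bi}$, so that $\|x^*\|\le D$.

Write $[s]=\min\{1,\max\{0,s\}\}$, and define

$$t_0=4,\qquad t_b(x)=\frac4m\sum_i\Big[\frac{\langle v_{bi},x\rangle}{a}\Big],\qquad w_b=[t_{b-1}-1]\,[3-t_b],\qquad w_*=[t_M-1].$$

The map $(t_1,\dots,t_M)$ is $(4\delta)^{-1}$-Lipschitz, so $w=(w_1,\dots,w_M)$ is $(2\delta)^{-1}$-Lipschitz. If $t_M\le2$, the first $b$ with $t_b\le2$ has $w_b=1$, and so $\|w\|\ge1$.

Let $E_b(x)=\operatorname{conv}\{v_{bi}:\langle v_{bi},x\rangle\le a\}$. This set is nonempty when $w_b(x)>0$. Let $U(x)$ be the subdifferential of $\|\cdot-x^*\|$ at $x$, and define

$$F(x)=\frac1{2\max\{1,\|w(x)\|\}}\Big(w_*(x)U(x)-\sum_{b:\,w_b(x)>0}w_b(x)E_b(x)\Big).$$

This mapping is upper semicontinuous, and its values are nonempty compact convex subsets of the unit ball.

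Every $\xi\in F(x)$ satisfies $\langle\xi,x-x^*\rangle\ge0$, with strict inequality if $w_*(x)>0$ and $x\ne x^*$. If $w_*(x)=0$, then $w(x)\neq0$, so $0\notin F(x)$. Finally, $0\in F(x^*)$. Hence $S=\{x^*\}$, and (1.3) holds.

Suppose $t_M(x)=0$. For $y\in B(x,\delta)$ we have $w_*(y)=0$, $\|w(y)\|\ge1$ and $\|w(y)-w(x)\|\le1/2$. The unit vector

$$v=-\frac1{\sqrt m\,\|w(x)\|}\sum_{b,i}w_b(x)v_{bi}$$

therefore satisfies, for every $\xi\in F(y)$,

$$\langle\xi,v\rangle=\frac{\langle w(y),w(x)\rangle}{2\sqrt m\,\|w(y)\|\,\|w(x)\|}\ge\frac{\sqrt3}{4\sqrt m}>\varepsilon.$$

So no point with $t_M(x)=0$ is a $(\delta,\varepsilon)$-solution.

Answer each call by taking from $E_b(x)$ the admissible vector $v_{bi}$ of least index. Choose each vector only when it is first needed, orthogonal to all earlier vectors and to all query points so far, including the current one. A vector not yet chosen will thus be orthogonal to the current query, so the answers are consistent.

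A call chooses at most one new vector in each block. For $b\ge2$, the inequality $w_b>0$ requires $t_{b-1}>1$. This requires more than $m/4$ vectors of block $b-1$ to have been chosen at earlier calls. Hence no vector of block $M$ is chosen during the first $(M-1)m/4$ calls.

If the method stops by then, choose all remaining vectors orthogonal also to its output $x$. The dimension is large enough for all these choices. Then $t_M(x)=0$, so the output is not a $(\delta,\varepsilon)$-solution. Finally, $(M-1)m/4\ge2^{-16}R^2Q^2$. □

**Remark 4.2.** For fixed $D$, $G$ and $\chi$, and with $\delta=\varepsilon$, the dimension-free deterministic exponent is thus exactly 4 under (1.3) and at most 3 under (1.2). We have no matching lower bound under (1.2), and the optimal exponent remains open. Our bounds count calls only: the strongly concave maximizations in Procedure 2.3 need no calls and are assumed exact. The constants and logarithmic factors were chosen for ease of proof and are too large for practical computation.
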